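\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\KU}{\mathit{KU}}
\newcommand{\BGL}{\mathit{BGL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\fib}{fib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{{\bf No bounded number of antisymmetric cores\\ is universal in three dimensions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network for fermions can be built from a few antisymmetric functions, called cores, and an expressive permutation-invariant network. To approximate every continuous antisymmetric function of $N$ particles uniformly, one real core is enough on the line and two are enough in the plane, whatever the value of $N$. The known constructions in three dimensions use a number of cores that grows with $N$, and it has been open whether any growth is necessary. We prove that it is: every universal family has at least $2\lfloor\log_2N\rfloor+1$ cores. The cores may be arbitrary continuous antisymmetric functions, and the network that combines them may be nonlinear and of any size. The obstruction is a torsion class in $K$-theory whose order doubles when the number of particles doubles. We also show that the bound is close to the truth for hard spheres in a thin film. Two cores suffice as long as one sphere cannot pass over another. Once two spheres fit on top of each other, but three do not, the logarithmic lower bound applies and $O(\log^2N)$ cores suffice. The previous upper bound was linear in $N$.
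\end{abstract}

\section{Introduction}

Neural networks are now among the most accurate trial wave functions for electrons \cite{Pfau,Hermann}. Such a network has to change sign when two particles are exchanged. Permutation-\emph{invariant} networks are well understood \cite{Zaheer,Hutter}, so it is attractive to confine the change of sign to a small part of the architecture and to write
\begin{equation}\label{eq:linear}
\psi(x)\approx\sum_{k=1}^K\phi_k(x)\,\eta_k(x),\qquad x=(x_1,\dots,x_N)\in(\R^d)^N.
\end{equation}
Here the cores $\eta_k$ are antisymmetric and do not depend on the target $\psi$, while the coefficients $\phi_k$ are symmetric and are learned. The number $K$ measures how much more is needed to represent fermions than to represent bosons. This paper asks whether $K$ can be chosen independently of $N$ in the physical dimension $d=3$.

\paragraph{Universal families of cores.}
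Chen and Lu \cite{ChenLu} represent every continuous antisymmetric function on a compact domain as an odd function of polynomially many fixed cores. Ye et al.\ \cite{Ye} reduce the number of terms to $dN+1$, using Vandermonde determinants of one-dimensional projections, and leave open whether so many are needed. Fu \cite{Fu} calls a universal vector of cores a \emph{signature encoder} and builds the Fermi Sets architecture on it. He shows that $K=1$ works for $d=1$, and that the real and imaginary parts of $\prod_{i<j}(z_i-z_j)$ work for $d=2$. For $d\ge3$ he notes that the best available encoder has dimension linear in $N$. To our knowledge, no lower bound growing with $N$ was known. Carleo and Rossi \cite{CarleoRossi} have since shown that a fixed determinant is variationally complete. That result concerns the energy and does not decide the question for the uniform norm.

\paragraph{Lower bounds for symmetric architectures.}
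Zweig and Bruna \cite{ZweigBruna} prove a lower bound for sums of ordinary Slater determinants, and Huang, Landsberg and Lu \cite{HLL} prove one for polynomial backflow determinants. Both use the algebraic form of the ansatz. Dym, Lawrence and Siegel \cite{DLS} give topological obstructions to ordering a point cloud continuously. An encoder has an easier task, since it only records the parity of an ordering. We will see that the usual tools of Borsuk--Ulam type cannot rule out four cores in three dimensions.

\subsection{Our contributions}

We answer the question in the negative. For $d=3$, any $2\lfloor\log_2N\rfloor$ continuous antisymmetric functions have a common zero at which no two particles coincide (Theorem~\ref{thm:main}). Hence no bounded number of cores is universal. The same holds in all higher dimensions. The bound also applies to trainable cores that are shared among the members of an explicit finite family of targets (Corollary~\ref{cor:shared}).

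We then study hard spheres in a thin film, where we prove bounds on both sides (Theorem~\ref{thm:film}). At a critical thickness, the optimal number of cores jumps from $2$ to a value between $2\lfloor\log_2N\rfloor+1$ and $O(\log^2N)$.

We do not determine the exact rate of growth for unrestricted configurations. There, our lower bound is logarithmic and the upper bound of \cite{Ye} is linear.

\subsection{Notation}

Throughout, $N\ge2$, and the symmetric group $S_N$ acts on $(\R^d)^N$ by permuting the particles. A function is antisymmetric if $\psi(\sigma x)=\sgn(\sigma)\psi(x)$ for all $\sigma\in S_N$. We denote by $\Lambda\subset(\R^d)^N$ a closed $S_N$-invariant set of admissible configurations, and by $\Lambda^\circ$ the subset on which the $x_i$ are pairwise distinct. For $v\in\R^d$ we set
\[
\Delta_v(x)=\prod_{i<j}\langle v,x_j-x_i\rangle .
\]
We write $B_N(\R^d)$ for the space of $N$-element subsets of $\R^d$, so that $\Lambda^\circ/S_N\subset B_N(\R^d)$. The complex $K$-theory of a finite CW complex $W$ is $\KU^*(W)$, and $\boxtimes$ is the external product. For a vector bundle $V$, the direct sum of $j$ copies is $jV$. The results from topology that we use are stated in Appendix~\ref{app:topology}.

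\section{Definitions and properties of encoders}

\subsection{Encoders and universality}

\begin{definition}
An encoder with $K$ cores is a continuous antisymmetric map $\eta=(\eta_1,\dots,\eta_K):\Lambda\to\R^K$. A model over $\eta$ is a function $x\mapsto\Psi(x,\eta(x))$, where $\Psi:\Lambda\times\R^K\to\R$ is symmetric in its first argument and odd in its second. The model is linear if it has the form \eqref{eq:linear} with continuous symmetric $\phi_k$.
\end{definition}

No regularity is required of $\Psi$. A complex core counts as two real ones.

\begin{definition}
An encoder is universal if every continuous antisymmetric $\psi:\Lambda\to\R$ can be approximated by models over it, uniformly on each compact subset of $\Lambda$. We denote by $\kappa(\Lambda)$ the least number of cores of a universal encoder.
\end{definition}

The following criterion underlies \cite{ChenLu,Ye,Fu}. We include its short proof in Appendix~\ref{app:criterion}.

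\begin{lemma}\label{lem:criterion}
An encoder is universal if and only if it has no zero in $\Lambda^\circ$. In that case linear models suffice.
\end{lemma}

\subsection{The sign bundle}

Let $E\to B_N(\R^d)$ be the vector bundle whose fibre over a set $S$ is the space $\R^S$ of functions on $S$. The \emph{sign bundle} is the real line bundle $L=\det E$. An antisymmetric function $\psi$ defines the section $\psi(x)\,\delta_{x_1}\wedge\dots\wedge\delta_{x_N}$ of $L$, and every section has this form. To a family of configurations $g:W\to B_N(\R^d)$, with $W$ a finite complex, we attach the class
\[
y(g)=[g^*L\otimes\C]-1\in\KU^0(W).
\]
The next lemma is proved in Appendix~\ref{app:bundle}.

\begin{lemma}\label{lem:bundle}
\begin{enumerate}
\item[(i)] The class $y(g)$ has finite order.
\item[(ii)] Suppose that $g$ takes values in $\Lambda^\circ/S_N$, and that some encoder with $K$ cores vanishes at no configuration of the family. Then $2^{\lfloor(K-1)/2\rfloor}\,y(g)=0$.
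\item[(iii)] If the bundle $KL$ has a nowhere vanishing section over $\Lambda^\circ/S_N$, then $\kappa(\Lambda)\le K$.
\end{enumerate}
\end{lemma}

\paragraph{Why independent pairs are not enough.}
Let $d=3$, and place two particles at $c\pm u/2$, with $u\in S^2$. An encoder is then an odd function of $u$, so the Borsuk--Ulam theorem gives $K\ge3$. One might expect each further pair to cost another core. However, if $m$ pairs rotate about fixed centres and we regard their directions as unit quaternions, then the product $u_1u_2\cdots u_m\in\R^4$ is odd in each $u_i$ and never vanishes. Four cores therefore serve any number of such pairs. Powers of the first Stiefel--Whitney class give nothing more, even on the full configuration space (Remark~\ref{rem:sw}).

The quaternion product depends on an ordering of the pairs. We will use families in which the pairs themselves change places, then pairs of pairs, and so on.

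\section{Main result}

\begin{theorem}\label{thm:main}
Let $d\ge3$, let $\Omega\subset\R^d$ be a closed set with non-empty interior, and put
\[
K_0=2\lfloor\log_2N\rfloor+2\Big\lfloor\frac{d-1}{2}\Big\rfloor-1 .
\]
There is a compact set $Z\subset\Omega^N$ of configurations of distinct points such that every encoder on $\Omega^N$ with fewer than $K_0$ cores has a zero in $Z$. Consequently $\kappa(\Omega^N)\ge K_0$. In particular, for $d=3$,
\[
\kappa(\Omega^N)\ge2\lfloor\log_2N\rfloor+1 .
\]
\end{theorem}

For $d=3$ the bound is attained when $N=2$ and when $N=4$ (Remark~\ref{rem:four}). Since $Z$ does not depend on the encoder, training the cores does not remove the obstruction if they have to serve several targets. The following consequence is proved in Appendix~\ref{app:shared}.

\begin{corollary}\label{cor:shared}
In the setting of Theorem~\ref{thm:main}, let $m=(d-1)\binom N2+1$. There are continuous antisymmetric functions $\psi_1,\dots,\psi_m:\Omega^N\to[-1,1]$ with the following property. For every encoder with fewer than $K_0$ cores and all models $f_1,\dots,f_m$ over it,
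\[
\max_{1\le j\le m}\ \sup_{x\in Z}|\psi_j(x)-f_j(x)|\ge1 .
\]
Thus, in the worst case, the models do no better than the zero function.
\end{corollary}

\subsection{Sketch of the proof of Theorem~\ref{thm:main}: the families}

Let $a=\lfloor(d-1)/2\rfloor\ge1$, and regard $S^{2a}$ as the unit sphere of $\R^{2a+1}\subset\R^d$. We start from one rotating pair,
\[
W_0=\RP^{2a},\qquad g_0([u])=\{u/2,-u/2\}.
\]
Given $g_r:W_r\to B_{2^{r+1}}(\R^d)$, we let two independent copies orbit each other. With $c(t)=(\cos\pi t,\sin\pi t,0,\dots,0)$, set
\begin{align}
W_{r+1}&=\big((\R/2\Z)\times W_r\times W_r\big)\big/\,(t,w,w')\sim(t+1,w',w),\label{eq:W}\\
g_{r+1}[t,w,w']&=\big(g_r(w)+2^{r+1}c(t)\big)\cup\big(g_r(w')-2^{r+1}c(t)\big).\label{eq:g}
\end{align}
Such systems of epicycles are standard in the study of configuration spaces; see \cite{BCCLZ}. The main step is to compute the order of the sign bundle on them.

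\begin{proposition}\label{prop:order}
For every $r\ge0$, the torsion subgroup of $\KU^*(W_r)$ is annihilated by $2^{a+r}$, and $y(g_r)$ has order exactly $2^{a+r}$.
\end{proposition}

By Lemma~\ref{lem:bundle}, an encoder without a zero on this family satisfies $\lfloor(K-1)/2\rfloor\ge a+r$. Taking $r=\lfloor\log_2N\rfloor-1$ gives the theorem.

\subsection{Sketch of the proof of Theorem~\ref{thm:main}: the order doubles}

Suppose that $y=y(g_r)$ has order $q$. On the slice $t=0$ of $W_{r+1}$, the new class equals $y\boxtimes1+1\boxtimes y+y\boxtimes y$. The class $q\,(y\boxtimes y)$ vanishes for two reasons, one coming from each factor. Half a turn exchanges the two reasons. Their difference is a non-zero class of order two on $W_{r+1}$, and so the new class has order $2q$. This is the mechanism behind the Pontryagin square; see Browder \cite{Browder} for ordinary homology and McClure \cite[Ch.~IX]{BMMS} for $K$-theory.

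The computation needs $y$ to generate a direct summand. This is why Proposition~\ref{prop:order} also bounds all the torsion. The complete proof is in Appendix~\ref{app:main}.

\section{Thin films}

The epicycles move in a plane, and only the individual pairs use the third dimension. The lower bound therefore survives in a thin film, and there it is not far from optimal.

\subsection{A transition at the thickness of two layers}

Consider spheres of diameter one whose centres lie in a slab of thickness $\tau$:
\[
\Lambda_\tau=\big\{x\in(\R^2\times[-\tau/2,\tau/2])^N:\ |x_i-x_j|\ge1\text{ for }i\ne j\big\}.
\]

\begin{theorem}\label{thm:film}
If $0\le\tau<1$, then $\kappa(\Lambda_\tau)=2$. If $1\le\tau<2$, then
\[
2\lfloor\log_2N\rfloor+1\ \le\ \kappa(\Lambda_\tau)\ \le\ C(\log_2N)^2,
\]
where $C$ is an absolute constant. The upper bound holds for every $\Lambda\subset(\R^3)^N$ such that no configuration in $\Lambda^\circ$ has three particles on a vertical line.
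\end{theorem}

\subsection{The upper bound through the stable Euler class}

Let $X\subset B_N(\R^3)$ be the set of configurations with no three particles on a vertical line. It is a semialgebraic set of dimension $3N$, so it has the homotopy type of a finite complex of dimension at most $3N$. A vector bundle $V$ over $X$ has an Euler class $e(V)$ in stable cohomotopy, and $e(jV)=e(V)^j$; see Appendix~\ref{app:stable}. The upper bound rests on three lemmas, which are proved in Appendix~\ref{app:film}.

\begin{lemma}\label{lem:torsion}
On $X$ we have $2^{\lfloor\log_2N\rfloor+2}\,e(L)=0$.
\end{lemma}

\begin{lemma}\label{lem:divisible}
On $X$, the class $e(L)^{512}$ is divisible by $32$.
\end{lemma}

Together they show that $e(L)^j=0$ for some $j=O(\log N)$. The vanishing of the stable Euler class is known to give a section when the rank exceeds about half the dimension of the base \cite{CrabbJames,KleinWilliams}. Our rank is far smaller. We iterate that argument, at the price of a second logarithm.

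\begin{lemma}\label{lem:doubling}
Let $V$ be a real vector bundle of rank at least two over a finite complex of dimension at most $n$, where $n\ge1$. If $e(V)=0$, then $\lceil\log_2(n+1)\rceil V$ has a nowhere vanishing section.
\end{lemma}

\section{Conclusion and Discussion}

In one and two dimensions, antisymmetry can be separated from the rest of a universal network at a cost that does not depend on the number of particles. We have shown that this is impossible in three dimensions, for any choice of continuous cores. For hard spheres in a film with room for two layers, the cost lies between $\log N$ and $\log^2N$, up to constants.

The lower bound concerns uniform approximation. It does not prevent a few cores from giving accurate energies \cite{CarleoRossi}, and it does not apply to cores fitted to a single target, which could be the target itself. The upper bound is an existence result with a large constant. It would be useful to find explicit cores that achieve it, and to decide whether polylogarithmically many cores suffice without the restriction on thickness.

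\appendix

\section{Notation and a summary of results from topology}\label{app:topology}

We write $\Sph$ for the sphere spectrum, $A/m$ for the cofibre of multiplication by $m$ on a spectrum $A$, and $\fib$ for the homotopy fibre. An integer annihilates a spectrum if it annihilates its identity map.

\subsection{Complex $K$-theory}

\begin{enumerate}
\item[(K1)] Let $\lambda$ be the tautological line bundle on $\RP^m$. The reduced group $\widetilde{\KU}{}^0(\RP^m)$ is cyclic of order $2^{\lfloor m/2\rfloor}$ and is generated by $[\lambda\otimes\C]-1$. If $m$ is even, then $\KU^1(\RP^m)=0$ \cite[Theorem~7.3]{Adams}.

\item[(K2)] A finite covering $\pi$ has an additive transfer map $\tr$. It commutes with pullback of coverings and satisfies $\tr(\pi^*z)=z\cdot\tr(1)$. On vector bundles it is the direct sum over the fibres of $\pi$.

\item[(K3)] For a finite complex $W$, the function spectrum $A=F(W_+,\KU)$ is a $\KU$-module with $\pi_{-i}A=\KU^i(W)$. The function spectrum of $W\times W$ is $A\otimes A$, where $\otimes$ is the smash product over $\KU$. This identification respects the exchange of the factors.
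\end{enumerate}

We also use two consequences of $\pi_0(\KU/m)=\Z/m$ and $\pi_1(\KU/m)=0$. First, $m$ annihilates $\KU/m$ as a $\KU$-module. Second, any decomposition of $\pi_0A$ and $\pi_1A$ into cyclic groups is realized by a splitting of $A$ into shifts of $\KU$ and of modules $\KU/m$. Indeed, the inclusion of each cyclic summand is induced by a map from such a module, and the sum of these maps is an isomorphism on homotopy groups.

\subsection{Stable cohomotopy}\label{app:stable}

\begin{enumerate}
\item[(S1)] Let $V$ be a real vector bundle over a finite complex $Y$, and let $S^V$ be its fibrewise one-point compactification, based at infinity. The fibrewise stable maps $Y\times S^0\to S^V$ form, up to homotopy, a finitely generated abelian group $\omega(Y;V)$. The zero section defines $e(V)\in\omega(Y;V)$. This class is natural, satisfies $e(V\oplus V')=e(V)e(V')$ for the bilinear smash product, and is zero if $V$ has a nowhere vanishing section \cite{CrabbJames}.

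\item[(S2)] Finite coverings have transfers in these groups, with $\tr(\pi^*z)=z\cdot\tr(1)$. If $\pi$ has degree $m$, then $\tr(1)-m\in\omega(Y;0)$ vanishes on points and is therefore nilpotent. Hence $\pi^*$ is injective after localization at any prime that does not divide $m$.

\item[(S3)] Let $D_iA=(A^{\wedge i})_{hS_i}$ be the $i$-th extended power of a spectrum $A$. Then $D_k(A\vee A')\simeq\bigvee_{i=0}^kD_iA\wedge D_{k-i}A'$. For a positive integer $n$,
\[
D_2(n\cdot\mathrm{id})=n\cdot\mathrm{id}+\tbinom n2\,\theta,
\]
where $\theta$ is the transfer $D_2A\to A\wedge A$ followed by the projection to $D_2A$. After localization at $2$, the spectrum $D_iA$ is a retract of the homotopy orbits of a Sylow $2$-subgroup. If $i=\sum_j2^{r_j}$ in binary, these orbits are the smash product over $j$ of the $r_j$-fold iterates $D_2\cdots D_2A$ \cite[Ch.~I and II]{BMMS}.

\item[(S4)] The loop space $\Omega S^{2k+1}$ is homotopy equivalent to the James construction $J(S^{2k})$, and a loop map out of it is determined up to homotopy by its restriction to $S^{2k}$. The subspace $J_m\subset J(S^2)$ of words of length at most $m$ is a quotient of $(S^2)^m$ with one cell in each dimension $0,2,\dots,2m$. The James--Hopf map $j_k:J(S^2)\to J(S^{2k})$ is constant on $J_{k-1}$, and on $J_k$ it is the collapse onto the top cell $S^{2k}$ \cite[Ch.~VII]{Whitehead}.

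\item[(S5)] The Moore spectrum $R=\Sph/32$ has an $E_2$-ring structure \cite{Burklund}. In particular, $R$-cohomology is a graded commutative ring in which $32=0$. For an $E_2$-ring, the map $BU\to\BGL_1R$ is a loop map, and $\pi_i\BGL_1R=\pi_{i-1}R$ for $i\ge2$. A complex bundle has a Thom isomorphism in $R$-cohomology if its classifying map becomes null in $\BGL_1R$ \cite{ACB}.
\end{enumerate}

\section{Proofs for technical parts}

\subsection{Proof of Lemma~\ref{lem:criterion}}\label{app:criterion}

\begin{proof}
Suppose that $\eta(x)=0$ for some $x\in\Lambda^\circ$. Since $\Psi$ is odd in its second argument, every model vanishes at $x$. But $\Delta_v(x)\ne0$ for generic $v$, so $\eta$ is not universal.

Conversely, suppose that $\eta$ has no zero in $\Lambda^\circ$. Given $\psi$ and $\delta>0$, the functions $\phi_k=\psi\eta_k/(|\eta|^2+\delta)$ are continuous and symmetric, and
\[
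\Big|\psi-\sum_k\phi_k\eta_k\Big|=\frac{\delta\,|\psi|}{|\eta|^2+\delta}.
\]
Fix a compact subset of $\Lambda$ and $\epsilon>0$. Where $|\psi|<\epsilon$, the error is less than $\epsilon$. The part where $|\psi|\ge\epsilon$ is a compact subset of $\Lambda^\circ$, so $|\eta|$ has a positive lower bound on it. The error there tends to zero uniformly as $\delta\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bundle}}\label{app:bundle}

\begin{proof}
(i) A real line bundle on a finite complex is pulled back from the tautological bundle on some $\RP^m$. Apply (K1).

(ii) The line spanned by $\eta(x)$ does not depend on the ordering of $x$, so it defines a map $h:W\to\RP^{K-1}$. The rule $\delta_{x_1}\wedge\dots\wedge\delta_{x_N}\mapsto\eta(x)$ is an isomorphism $g^*L\to h^*\lambda$. Apply (K1) with $m=K-1$.

(iii) The section is a continuous antisymmetric map $s:\Lambda^\circ\to\R^K\setminus\{0\}$. Put $\eta(x)=\min_{i<j}|x_i-x_j|\cdot s(x)/|s(x)|$ on $\Lambda^\circ$, and $\eta=0$ elsewhere. This is an encoder, and it is universal by Lemma~\ref{lem:criterion}.
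\end{proof}

\subsection{Proof of Corollary~\ref{cor:shared}}\label{app:shared}

\begin{proof}
Let $v_j=(1,j,\dots,j^{d-1})$ for $1\le j\le m$. A non-zero vector is orthogonal to at most $d-1$ of the $v_j$. Hence the functions $\Delta_{v_j}$ have no common zero on $Z$, and
\[
\gamma=\min_{x\in Z}\max_j|\Delta_{v_j}(x)|>0 .
\]
Let $\psi_j$ be $\Delta_{v_j}/\gamma$ truncated to $[-1,1]$. An encoder with fewer than $K_0$ cores vanishes at some $x\in Z$. There $f_j(x)=0$ for all $j$, while $|\psi_j(x)|=1$ for some $j$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Part 1: the families}\label{app:families}

Each $W_r$ is a closed smooth manifold, and $W_{r+1}$ is the mapping torus of the exchange map of $W_r\times W_r$. Formula \eqref{eq:g} respects the identification in \eqref{eq:W}, because $c(t+1)=-c(t)$.

We claim that $g_r(w)$ consists of $2^{r+1}$ points with mutual distances at least $1$, that these lie in the closed ball of radius $2^{r+1}-1$ about the origin, and that their third coordinates lie in $[-\frac12,\frac12]$. This is clear for $r=0$. In \eqref{eq:g}, the two translated balls are at distance $2$ from each other and lie in the ball of radius $2^{r+2}-1$. The translations do not change the third coordinate. The claim follows by induction.

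Write $y_r=y(g_r)$. On the slice $W_r\times W_r=\{t=0\}$, the bundle $g_{r+1}^*E$ is the direct sum of the two pullbacks of $g_r^*E$. Its determinant is therefore $g_r^*L\boxtimes g_r^*L$, and
\begin{equation}\label{eq:restriction}
y_{r+1}\big|_{W_r\times W_r}=y_r\boxtimes1+1\boxtimes y_r+y_r\boxtimes y_r .
\end{equation}

\subsection{Part 2: the order doubles}

We first do the computation for a single cyclic summand. The letter $s$ denotes the exchange of two factors.

\begin{lemma}\label{lem:moore}
Let $q\ge2$ be a power of two, $M=\Sph/q$, and $\Phi=\fib(1-s:M\wedge M\to M\wedge M)$. If $z\in\pi_0(\KU\wedge\Phi)$ maps to a generator of $\pi_0(\KU\wedge M\wedge M)=\Z/q$, then $qz\ne0$.
\end{lemma}

\begin{proof}
The integral homology of $M\wedge M$ is $\Z/q$ in degrees $0$ and $1$, and is zero otherwise. Hence the homology of $\Phi$ lies in degrees $-1,0,1$. The differentials of the Atiyah--Hirzebruch spectral sequence for $\KU$ change the homological degree by at least three, so they vanish for both spectra. The only even degree that occurs is $0$. Thus $\pi_0(\KU\wedge-)\cong H_0(-;\Z)$ for both, compatibly with the map $\Phi\to M\wedge M$, and we may compute in homology.

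The chain complex $\mathcal C$ of $M$ has generators $\epsilon_0,\epsilon_1$, with $\partial\epsilon_1=q\epsilon_0$. The homology of $\Phi$ is that of the complex with terms $(\mathcal C\otimes\mathcal C)_n\oplus(\mathcal C\otimes\mathcal C)_{n+1}$ and differential
\[
(\alpha,\beta)\mapsto\big(\partial\alpha,\ (1-s)\alpha-\partial\beta\big).
\]
The cycles of degree zero are the pairs
\[
[m,m']=\big(m\,\epsilon_0\otimes\epsilon_0,\ m'(\epsilon_1\otimes\epsilon_0-\epsilon_0\otimes\epsilon_1)\big),\qquad m,m'\in\Z .
\]
The generators of degree one are $(\epsilon_1\otimes\epsilon_0,0)$, $(\epsilon_0\otimes\epsilon_1,0)$ and $(0,\epsilon_1\otimes\epsilon_1)$. Their boundaries are $[q,1]$, $[q,-1]$ and $[0,q]$. Since $q$ is even, the rule
\[
[m,m']\mapsto m+qm'\pmod{2q}
\]
vanishes on all three and defines a homomorphism $H_0(\Phi)\to\Z/2q$. The image of $[m,m']$ in $H_0(M\wedge M)$ is $m$ modulo $q$. If this is a generator, then $m+qm'$ is odd, and so it has order $2q$ in $\Z/2q$.
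\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
The case $r=0$ is (K1). Assume the statement for $r$, and write $W=W_r$, $T=W_{r+1}$, $y=y_r$ and $q=2^{a+r}\ge2$. Let $A=F(W_+,\KU)$, and let $\pi:(\R/2\Z)\times W\times W\to T$ be the double covering in \eqref{eq:W}.

\emph{Step 1: $2q$ annihilates the torsion of $\KU^*(T)$.} By the induction hypothesis, $A$ is a sum of shifts of $\KU$ and of modules annihilated by $q$. The same is then true of $A\otimes A$. So $q$ annihilates the torsion of $\KU^*(W\times W)$, and also that of $\KU^*((\R/2\Z)\times W\times W)$.

The covering $\pi$ is pulled back from the circle $\R/\Z$, over which every complex vector bundle is trivial. Hence $\tr(1)=2$. For a torsion class $z\in\KU^*(T)$, we obtain
\[
2qz=\tr(q\,\pi^*z)=0 .
\]
In particular $2q\,y_{r+1}=0$, by Lemma~\ref{lem:bundle}(i).

\emph{Step 2: $q\,y_{r+1}\ne0$.} Regard $y\boxtimes1$ as a class on $(\R/2\Z)\times W\times W$, and put
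\[
z=y_{r+1}-\tr(y\boxtimes1).
\]
Since $qy=0$, we have $qz=q\,y_{r+1}$. The preimage under $\pi$ of the slice $t=0$ consists of two copies of $W\times W$, which are mapped by the identity and by $s$. So $\tr(y\boxtimes1)$ restricts to $y\boxtimes1+1\boxtimes y$ on the slice. By \eqref{eq:restriction}, $z$ restricts to $y\boxtimes y$.

The element $y$ has maximal order in the torsion subgroup of $\KU^0(W)$, which is a finite abelian $2$-group. It therefore generates a direct summand of that subgroup, and hence of the finitely generated group $\KU^0(W)$. Thus there is a $\KU$-module map $p:A\to\KU/q$ with $p_*y=1$.

Since $T$ is the mapping torus of $s$, we have $F(T_+,\KU)=\fib(1-s:A\otimes A\to A\otimes A)$, and the projection to $A\otimes A$ is restriction to the slice. The map $p\otimes p$ commutes with $s$, and $\KU/q\otimes\KU/q=\KU\wedge M\wedge M$. We obtain a commutative square
\[
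\begin{array}{ccc}
\KU^0(T)&\longrightarrow&\pi_0(\KU\wedge\Phi)\\
\downarrow&&\downarrow\\
\KU^0(W\times W)&\longrightarrow&\pi_0(\KU\wedge M\wedge M).
\end{array}
\]
The image of $z$ in the lower right corner is the generator $1\otimes1$. Lemma~\ref{lem:moore} gives $qz\ne0$. Together with Step 1, this shows that $y_{r+1}$ has order $2q$.
\end{proof}

\subsection{Part 3: conclusion of the proof}\label{app:conclusion}

Let $r=\lfloor\log_2N\rfloor-1$. Add $N-2^{r+1}$ fixed distinct points to each configuration $g_r(w)$, outside the ball that contains the family. This adds a trivial summand to $E$ and does not change the class $y_r$. After a dilation and a translation, all the points lie in $\Omega$. Let $Z$ be the set of all orderings of the resulting configurations. It is compact.

If an encoder with $K$ cores has no zero in $Z$, then Lemma~\ref{lem:bundle}(ii) and Proposition~\ref{prop:order} give $\lfloor(K-1)/2\rfloor\ge a+r$. Hence $K\ge2a+2r+1=K_0$. The bound on $\kappa(\Omega^N)$ follows from Lemma~\ref{lem:criterion}. \qed

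\section{Proof of Theorem~\ref{thm:film}}\label{app:film}

Where convenient, we replace $X$ by a homotopy equivalent finite complex.

\subsection{Part 1: proof of Lemma~\ref{lem:torsion}}

\begin{proof}
The group $\omega(X;L)$ is finitely generated, so we can work at one prime at a time. The bundle $L$ becomes trivial on a double covering. By (S1) and (S2), $e(L)$ therefore vanishes at all odd primes.

Now localize at $2$. Let $k=\lfloor N/2\rfloor$, and let $G=(\Z/2)^k\rtimes S_k\subset S_N$ be the stabilizer of the matching $\{1,2\},\dots,\{2k-1,2k\}$. Its index is odd. By (S2), it suffices to prove the statement on $Y=\widetilde X/G$, where $\widetilde X$ is the space of ordered configurations over $X$.

Let $t\in\omega(Y;0)$ be the transfer of $1$ along the double covering associated with $L$. Since $e(L)$ pulls back to zero on this covering, $t\,e(L)=0$. It is then enough to show that
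\begin{equation}\label{eq:t}
2^b(t-2)=0,\qquad b=\lfloor\log_2k\rfloor+2=\lfloor\log_2N\rfloor+1,
\end{equation}
because multiplying by $e(L)$ gives $2^{b+1}e(L)=0$.

The directions of the vectors $x_{2i}-x_{2i-1}$ give a $G$-equivariant map $\widetilde X\to(S^2)^k$. Passing to homotopy orbits, we obtain a map
\[
Y\to Y'=\big((\RP^2)^k\big)_{hS_k}.
\]
The double covering is associated with the sign character of $G$, so it is pulled back from $Y'$. This character is trivial on $S_k$. Hence the covering is trivial over the subspace $BS_k\subset Y'$ given by a base point of $\RP^2$, and $t-2$ is pulled back from a stable cohomotopy class of $Y'/BS_k$. With $P=\Sigma^\infty\RP^2$, (S3) gives
\[
\Sigma^\infty(Y'/BS_k)\simeq\bigvee_{i=1}^kD_iP\wedge D_{k-i}\Sph .
\]
It remains to see that $2^b$ annihilates each $D_iP$.

The spectrum $P\simeq\Sigma\Sph/2$ is annihilated by $4$. Suppose that $2^c$ annihilates a spectrum $A$. By (S3),
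\[
0=D_2(2^c\cdot\mathrm{id})=2^c\cdot\mathrm{id}+2^{c-1}(2^c-1)\,\theta .
\]
The map $\theta$ factors through $A\wedge A$, so $2^c\theta=0$. Doubling the displayed identity shows that $2^{c+1}$ annihilates $D_2A$. Thus $2^{r+2}$ annihilates the $r$-fold iterate $D_2\cdots D_2P$. By the last statement of (S3), $2^b$ annihilates $D_iP$ for $1\le i\le k$. This proves \eqref{eq:t}.
\end{proof}

\subsection{Part 2: proof of Lemma~\ref{lem:divisible}}

The restriction on vertical lines is used only in the next lemma. Its proof uses the correspondence between shift-invariant subspaces and unitary loops, as in \cite{PS}.

\begin{lemma}\label{lem:loops}
The bundle $L\otimes\C$ over $X$ is pulled back from a complex line bundle over the loop space $\Omega S^3$.
\end{lemma}

\begin{proof}
Identify the horizontal plane with the open unit disc by a homeomorphism, and write $x_i=(z_i,h_i)$, with $|z_i|<1$ and $h_i\in\R$. Let $\mathcal H$ be the Hardy space of $\C^2$-valued functions on the disc. Define
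\[
\mathrm{ev}_x:\mathcal H\to E_x\otimes\C,\qquad F\mapsto\big(F_1(z_i)+h_iF_2(z_i)\big)_{i=1}^N .
\]
At most two particles share a value of $z$, and if two do, their heights differ. By polynomial interpolation, $\mathrm{ev}_x$ is onto.

We construct matrix functions $\Theta_0=I,\Theta_1,\dots,\Theta_N$ such that $\Theta_i\mathcal H$ is the common kernel of the first $i$ components of $\mathrm{ev}_x$. Given $\Theta_{i-1}$, the row vector $v_i=(1,h_i)\Theta_{i-1}(z_i)$ is non-zero, because the components of $\mathrm{ev}_x$ are linearly independent. Put
\[
\Pi_i=\frac{v_i^*v_i}{|v_i|^2},\qquad
b_i(z)=\frac{1-\bar z_i}{1-z_i}\cdot\frac{z-z_i}{1-\bar z_iz},\qquad
\Theta_i=\Theta_{i-1}\,(I-\Pi_i+b_i\Pi_i).
\]
The required property follows from $\{F\in\mathcal H:v_iF(z_i)=0\}=(I-\Pi_i+b_i\Pi_i)\mathcal H$.

The function $\Theta_x:=\Theta_N$ is unitary on the unit circle, equals $I$ at $z=1$, and depends continuously on the ordered configuration in the uniform norm. If $\Theta'$ comes from another ordering, then $\Theta'\mathcal H=\Theta_x\mathcal H$. So $\Theta_x^{-1}\Theta'$ and its adjoint on the circle both extend analytically to the disc. This function is therefore constant, and its value at $1$ is $I$. We have defined a continuous map $\Theta:X\to\Omega U(2)$. Its image lies in the component of winding number $N$, which is homotopy equivalent to $\Omega SU(2)=\Omega S^3$.

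The Toeplitz operator on $\mathcal H$ with symbol $\gamma\in\Omega U(2)$ is Fredholm and depends norm-continuously on $\gamma$. Let $H$ be the determinant line bundle of this family, with fibre $\det(\mathrm{coker})\otimes\det(\ker)^*$. For $\gamma=\Theta_x$ the operator is multiplication by $\Theta_x$. It is injective, and $\mathrm{ev}_x$ identifies its cokernel with $E_x\otimes\C$. Hence $\Theta^*H\cong L\otimes\C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:divisible}]
By Lemma~\ref{lem:loops} and (S4), $L\otimes\C$ is pulled back from a complex line bundle $H$ over some $J_m$. As a real bundle, $L\otimes\C=2L$. It therefore suffices to show that $e(256H)$ is divisible by $32$. Let $R=\Sph/32$. By the exact sequence of $\Sph\xrightarrow{32}\Sph\to R$, we have to show that the image of $e(256H)$ in twisted $R$-cohomology is zero.

\emph{Step 1: $32H$ is $R$-orientable.} Let $\beta_k:J(S^{2k})\to BU$ be the loop map extending a generator of $\pi_{2k}BU$. Then $32\beta_k$ is a loop map, and by (S5) so is its composite with $BU\to\BGL_1R$. The restriction of this composite to $S^{2k}$ is $32$ times an element of $\pi_{2k-1}R$, which is zero. By (S4) the composite is null.

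The class $j_k^*\beta_k$ vanishes on $J_{k-1}$ and restricts on $J_k$ to the generator carried by the top cell. Since all cells have even dimension, the classes $j_k^*\beta_k$, $1\le k\le m$, form a basis of $\widetilde{\KU}{}^0(J_m)$. The map $\widetilde{\KU}{}^0(J_m)\to[J_m,\BGL_1R]$ is a homomorphism, and its kernel contains $32$ times each basis element. So its kernel contains $32([H]-1)$.

\emph{Step 2: the eighth power vanishes.} Under a Thom isomorphism, the image of $e(32H)$ is a class $\xi\in R^{64}(J_m)$ that vanishes at the base point. With the product orientation, the image of $e(256H)$ is $\xi^8$.

Stably, $(S^2)^m_+$ is the wedge of the spheres $S^{2|I|}$ over all subsets $I\subset\{1,\dots,m\}$. The summands with $I=\{1,\dots,k\}$, $0\le k\le m$, together map to $(J_m)_+$ by a homology isomorphism, and hence by a stable equivalence. It follows that $R^*(J_m)$ injects into
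\[
R^*\big((S^2)^m\big)=R^*(\mathrm{pt})[u_1,\dots,u_m]/(u_1^2,\dots,u_m^2),\qquad\deg u_i=2 .
\]
In this ring $\xi=\sum_{I\ne\emptyset}a_I\prod_{i\in I}u_i$, with coefficients $a_I$ of even degree. The terms of this sum commute, and each has square zero. Therefore $\xi^8$ is a multiple of $8!$. Since $32$ divides $8!$, we conclude that $\xi^8=0$.
\end{proof}

\subsection{Part 3: proof of Lemma~\ref{lem:doubling}}

\begin{proof}
Let $Y$ be the base. All constructions are fibrewise over $Y$ and are understood in the homotopy invariant sense. Write $Q=\Omega^\infty\Sigma^\infty$.

For a fibration $\mathcal A\to Y$, the unreduced suspension $\Sigma\mathcal A$ has two sections, its poles. We take one as base point. The other gives a section of $Q\Sigma\mathcal A$, whose homotopy class we denote by $e(\mathcal A)$. For the sphere bundle $S(V)$ this is $e(V)$. For a join we have $\Sigma(\mathcal A*\mathcal B)\simeq\Sigma\mathcal A\wedge\Sigma\mathcal B$ and $e(\mathcal A*\mathcal B)=e(\mathcal A)\wedge e(\mathcal B)$. We first show the following.

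\begin{itemize}
\item[$(*)$] If $\mathcal A$ has $c$-connected fibres, $c\ge1$, and $e(\mathcal A)=0$, then there is a fibration $\mathcal A'\to Y$ with $2c$-connected fibres and a map $\mathcal A'\to\mathcal A$ over $Y$.
\end{itemize}

Let $\mathcal P\to Y$ be the fibration of paths in $Q\Sigma\mathcal A$ between the two poles. The meridians define a map $\mathcal A\to\mathcal P$. On a fibre $F$, after a point of $F$ is chosen, this map is equivalent to $F\to QF$. By the Freudenthal theorem it is $(2c+1)$-connected, so its homotopy fibre is $2c$-connected. Since $e(\mathcal A)=0$, the fibration $\mathcal P$ has a section. The homotopy pullback of $\mathcal A\to\mathcal P$ along this section is the required $\mathcal A'$.

We now construct fibrations $\mathcal A_j$ with $(2^j-2)$-connected fibres and maps $\mathcal A_j\to S(jV)$ over $Y$. Take $\mathcal A_1=S(V)$. Given $\mathcal A_j$, the join $\mathcal A_j*S(V)$ maps to $S(jV)*S(V)=S((j+1)V)$. Its fibres are at least $(2^j-1)$-connected, and its Euler class vanishes because $e(V)=0$. Applying $(*)$ gives $\mathcal A_{j+1}$.

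For $j=\lceil\log_2(n+1)\rceil$, the fibres of $\mathcal A_j$ are $(n-1)$-connected. Then $\mathcal A_j$ has a section, which can be built cell by cell. Its image is a section of $S(jV)$.
\end{proof}

\subsection{Part 4: conclusion of the proof}

Let $\tau<1$. The horizontal positions $z_i\in\C$ of the particles are then distinct, so $\prod_{i<j}(z_i-z_j)$ is a universal encoder with two real cores. Two particles can be exchanged along a path in $\Lambda_\tau$, and a single core changes sign along this path. Hence $\kappa(\Lambda_\tau)=2$.

Let $\tau\ge1$. By Appendix~\ref{app:families}, the families $g_r$ for $d=3$ satisfy both constraints that define $\Lambda_\tau$. The remaining particles can be fixed far apart in the middle plane. The argument of Appendix~\ref{app:conclusion}, without the dilation, gives the lower bound.

For the upper bound, write $e(L)^{512}=32w$ on $X$, using Lemma~\ref{lem:divisible}, and let $j=\lceil(\lfloor\log_2N\rfloor+2)/5\rceil$. By Lemma~\ref{lem:torsion},
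\[
e\big((512j+1)L\big)=32^j\,e(L)\,w^j=0 .
\]
By Lemma~\ref{lem:doubling}, the bundle $KL$ has a nowhere vanishing section over $X$ for
\[
K=(512j+1)\,\lceil\log_2(3N+1)\rceil=O(\log^2N).
\]
If $\Lambda^\circ/S_N\subset X$, then $\kappa(\Lambda)\le K$ by Lemma~\ref{lem:bundle}(iii). This applies to $\Lambda_\tau$ for $\tau<2$, since three particles on a vertical line span a height of at least $2$. \qed

\section{Remarks on the lower bound}

\begin{remark}\label{rem:sw}
A common way to show that $K$ sections of $L$ have a common zero is to prove $w_1(L)^K\ne0$. This cannot give Theorem~\ref{thm:main}. The stable order of $E$ over $B_N(\R^3)$ divides $4m$ for some odd $m$ \cite{CCKN}. Hence the total Stiefel--Whitney class satisfies $w(E)^{4m}=1$, and the term of degree four gives $w_1(L)^4=0$ for every $N$.
\end{remark}

\begin{remark}\label{rem:four}
Let $d=3$. For $N=2$, the encoder $x_2-x_1$ attains the bound $3$. For $N=4$, the bound $5$ is attained as well. Identify $\R^3$ with the real polynomials of degree at most two. The product $(x_2-x_1)(x_4-x_3)$ is then a nowhere vanishing section of $5L$ over the threefold covering of $B_4(\R^3)$ given by the choice of a matching. So $e(5L)$ vanishes at the prime $2$ by (S2), and it vanishes at odd primes as in the proof of Lemma~\ref{lem:torsion}. Statement $(*)$ with $c=3$ gives a fibration with $6$-connected fibres that maps to $S(5L)$. It has a section, because $B_4(\R^3)$ has the homotopy type of a finite complex of dimension six \cite{BZ}.
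\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main} takes place in an arbitrarily small ball, so it also applies to periodic boxes. For particles with spin, one fixes all particles outside the largest spin class, and the bound holds with $N$ replaced by the size of that class.
\end{remark}

\end{document}
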